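# Adapting to Online Label Shift: A Short Proof via an Envelope Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

In online label shift, a classifier must follow drifting class proportions using unlabeled data alone. Bai, Zhang, Zhao, Sugiyama and Zhou proved that their ensemble method ATLAS has dynamic regret of order $V_T^{1/3}T^{2/3}$, plus a term for the stationary case, without knowing the total drift $V_T$. Their proof cuts time into blocks, builds a piecewise-constant comparator sequence, and applies a path-length regret bound to it. We give a proof with no blocks, no comparator sequence and no path length. A single potential, a lower envelope of squared distance plus weighted excess risk, turns the one-step inequality of gradient descent directly into a dynamic regret bound. The argument gives all three guarantees of Bai et al., including the one with hint functions, under the same assumptions and with smaller leading constants.

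## 1 Introduction

A deployed classifier rarely sees the class proportions on which it was trained. The proportions keep moving after deployment, and fresh labels are often unavailable. *Online label shift* models this situation: the class-conditional distributions stay fixed, the class prior changes from round to round, and the learner receives only a few unlabeled points per round.

Wu et al. [2] studied this problem under static regret. Bai et al. [1] obtained guarantees against the best model of each round. Their main result is that ATLAS, which runs Hedge over gradient descent learners with different step sizes, achieves the rate $V_T^{1/3}T^{2/3}$. They also bound the regret of a single learner (UOGD) and of a variant that uses hints (ATLAS-ADA). All three proofs combine the block decomposition of Besbes et al. [3] with the path-length analysis of Zinkevich [4].

In this paper, we show that neither tool is needed. Theorems 1–3 below correspond to Theorems 1–3 of [1], and Theorem 2 is the main one. The proofs use no lemma from [1]. Beyond elementary convexity, the only result quoted is Hoeffding's lemma.

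**Technical Contribution.** Let $r_t$ be the excess risk at round $t$, and let $w_t$ be the gradient descent iterate with step size $\eta$. We follow the number

$$
m_t=\inf_{u}\Big\{\frac{\mathbb E\|w_t-u\|^2}{2\eta}+(1+\lambda)\,r_t(u)\Big\},
$$

where $\lambda\ge0$ is a real parameter of the analysis. Comparing $m_t$ with $m_{t+1}$ takes three inequalities, and the result telescopes (Lemma 2). The comparison is made at the same point $u$ in both rounds, so no movement of a comparator has to be controlled. Since $\lambda$ is real, nothing is rounded, and slow and fast drift are handled together. The potential is a form of Moreau envelope, an established tool for fixed objectives [5, 6]. Our contribution is to apply it to a drifting excess risk. The estimator, the algorithms and the one-step inequalities come from earlier work, discussed in Appendix A.

## 2 Problem Formulation

We work in the setting of [1]. There are $K$ classes, and models lie in a compact convex subset $\mathcal W$ of a Euclidean space. We write $\Gamma$ for its diameter, $\Pi$ for the projection onto it, and $\|\cdot\|$ for the Euclidean norm.

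**Problem Setup.** Labeled offline data from a distribution $\mathcal D_0$ provide a classifier $f_0$. The distributions $\mathcal D_1,\dots,\mathcal D_T$ are fixed and unknown. At round $t$, the learner picks $w_t\in\mathcal W$. It then receives a nonempty unlabeled sample $S_t$ from $\mathcal D_t$, drawn independently of the past.

**Assumption 1 (Label shift).** The conditional distribution $\mathcal D_t(x\mid y)$ is the same for all $t\ge0$, and every class has positive probability under $\mathcal D_0$.

Let $\mu_t$ be the class prior at round $t$, and let $\ell(w;x,y)$ be the loss. By Assumption 1, the risk at round $t$ is

$$
R_t(w)=\sum_{k=1}^K\mu_{t,k}R^k(w),\qquad R^k(w)=\mathbb E_{\mathcal D_0}[\ell(w;x,k)\mid y=k].
$$

The confusion matrix $C$ has entries $C_{jk}=\Pr_{\mathcal D_0}[f_0(x)=j\mid y=k]$.

**Assumption 2 (Loss and offline information).** The loss is convex in $w$, with $|\ell|\le B$ and $\|\nabla_w\ell\|\le G$. The learner knows $C$ and $R^1,\dots,R^K$, and the smallest singular value $\sigma$ of $C$ is positive.

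Exact offline information is also assumed in the regret theorems of [1]. No smoothness is required. For a nondifferentiable loss, $\nabla$ denotes a fixed measurable choice of subgradient, extended linearly to averages and linear combinations. We abbreviate

$$
L=G\sqrt K/\sigma,\qquad M=B\sqrt K/\sigma .
$$

**Performance Measure.** The excess risk, the dynamic regret and the total drift are

$$
r_t(w)=R_t(w)-\min_{\mathcal W}R_t,\qquad
\mathrm{Reg}_T=\sum_{t=1}^Tr_t(w_t),\qquad
V_T=\sum_{t=1}^{T-1}\|\mu_{t+1}-\mu_t\|_1 .
$$

The functions $R_t$ and $R_{t+1}$ differ by at most $B\|\mu_{t+1}-\mu_t\|_1$ at every point, and hence so do their minima. Therefore

$$
r_{t+1}(u)\le r_t(u)+2B\|\mu_{t+1}-\mu_t\|_1\qquad\text{for all }u\in\mathcal W. \tag{1}
$$

## 3 Proposed Analysis

We first state the two facts on which the analysis rests, and then the algorithms and their guarantees.

### 3.1 Unbiased Risk Estimator and Envelope Lemma

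Let $\hat\nu_t$ be the vector of frequencies of the labels that $f_0$ predicts on $S_t$. Following [7, 1], put

$$
\hat R_t(w)=\sum_{k=1}^K[C^{-1}\hat\nu_t]_k\,R^k(w).
$$

**Lemma 1.** For every fixed $w\in\mathcal W$, we have $\mathbb E\hat R_t(w)=R_t(w)$ and $\mathbb E\nabla\hat R_t(w)=\nabla R_t(w)$. Moreover, $|\hat R_t(w)|\le M$ and $\|\nabla\hat R_t(w)\|\le L$.

The estimator $\hat R_t$ need not be convex, and we use only the convexity of $R_t$. The next lemma accounts for all of the non-stationarity.

**Lemma 2 (Envelope lemma).** Let $r_1,\dots,r_T:\mathcal W\to[0,\infty)$ each vanish somewhere, and let $r_{t+1}\le r_t+d_t$ pointwise for $t<T$. Let $\Phi_1,\dots,\Phi_{T+1}:\mathcal W\to[0,A]$. Suppose that real numbers $a_1,\dots,a_T$ satisfy

$$
a_t\le r_t(u)+\Phi_t(u)-\Phi_{t+1}(u)\qquad\text{for all }u\in\mathcal W. \tag{2}
$$

Then, for every real $\lambda\ge0$,

$$
\sum_{t=1}^Ta_t\le A\Big(1+\frac T{1+\lambda}\Big)+\lambda\sum_{t=1}^{T-1}d_t .
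$$

Both lemmas are proved in Appendix B.

### 3.2 Adapting to Non-stationarity

UOGD starts at any $w_1\in\mathcal W$ and sets $w_{t+1}=\Pi[w_t-\eta\nabla\hat R_t(w_t)]$. Its usual one-step inequality already has the form (2).

**Theorem 1.** Under Assumptions 1 and 2, UOGD with step size $\eta>0$ satisfies

$$
\mathbb E[\mathrm{Reg}_T]\le\frac{\eta L^2T}2+\frac{\Gamma^2}{2\eta}+2\Gamma\sqrt{\frac{BV_TT}{\eta}} .
$$

The proof is in Appendix C.1. Each term is at most the corresponding term in Theorem 1 of [1].

The best step size depends on the unknown $V_T$, so ATLAS uses two layers.

**Base-algorithm.** For $i=1,\dots,N$, a copy of UOGD with step size $\eta_i=2^{i-1}\eta_1$ produces models $w_{t,i}$.

**Meta-algorithm.** The output is $w_t=\sum_ip_{t,i}w_{t,i}$, with Hedge weights [8] given by $p_{t,i}\propto\exp\big(-\varepsilon\sum_{s<t}\hat R_s(w_{s,i})\big)$.

**Theorem 2 (Main theorem).** Take the parameters of [1], namely

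$$
\eta_1=\frac{\Gamma}{2L\sqrt T},\qquad N=1+\Big\lceil\tfrac12\log_2(1+2T)\Big\rceil,\qquad\varepsilon=\frac1M\sqrt{\frac{\ln N+2}T}.
$$

Under Assumptions 1 and 2, ATLAS satisfies

$$
\mathbb E[\mathrm{Reg}_T]\le4(B\Gamma^2L^2)^{1/3}\,V_T^{1/3}T^{2/3}+\Big(2\Gamma L+\tfrac32M\sqrt{\ln N+2}\Big)\sqrt T .
$$

The proof is in Appendix C.2. The leading constant obtained in [1] is $3\cdot9^{1/3}\approx6.24$ in place of $4$.

**Remark 1 (The factor $\ln N$).** Bai et al. write this guarantee as $O(\max\{V_T^{1/3}T^{2/3},\sqrt T\})$. That notation suppresses the factor $\sqrt{\ln N+2}=O(\sqrt{\log\log T})$, which their explicit bound also contains. No proof can remove it for the algorithm as specified: Appendix F.1 gives instances with $V_T=0$ and regret $\Omega(\sqrt{T\ln N})$. With nonuniform initial weights, our proof gives the bound with nothing suppressed (Appendix F.2).

### 3.3 More Adaptive Guarantee with Hint Functions

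ATLAS-ADA receives a convex *hint* $H_t$ before round $t$. We assume that $\|\nabla H_t\|\le L$, which follows from the gradient condition in [1], and that $S_t$ is independent of $(S_1,\dots,S_{t-1},H_1,\dots,H_t)$. The first round uses no hint, so $H_1=0$. The quality of the hints is measured by

$$
\delta_t=\sup_{w\in\mathcal W}\|\nabla\hat R_t(w)-\nabla H_t(w)\|\le2L,\qquad G_T=\sum_{t=1}^T\mathbb E\,\delta_t^2 .
$$

A nondifferentiable hint is taken to be convex on a neighborhood of $\mathcal W$. In that case the norm bound and the supremum range over all its subgradients.

**Base-algorithm.** Starting from any $\hat w_{1,i}\in\mathcal W$, learner $i$ computes

$$
w_{t,i}=\arg\min_{w\in\mathcal W}\Big\{\eta_iH_t(w)+\tfrac12\|w-\hat w_{t,i}\|^2\Big\},\qquad
\hat w_{t+1,i}=\Pi\big[\hat w_{t,i}-\eta_i\nabla\hat R_t(w_{t,i})\big].
$$

**Meta-algorithm.** The weights become $p_{t,i}\propto\exp\big(-\varepsilon\big[\sum_{s<t}\hat R_s(w_{s,i})+H_t(w_{t,i})\big]\big)$.

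The step sizes in [1] are $\eta_i=2^{i-1}\Gamma/\sqrt{1+4L^2T}$. The statement and the proof there use different pool sizes. We cover both, through a constant $\kappa$:

- for $N=1+\lceil\frac12\log_2((1+2T)(1+4L^2T))\rceil$, used in their proof, put $\kappa=2$;
- for $N=2+\lceil\frac12\log_2(3T(1+4\sigma L^2T))\rceil$, printed in their statement, put $\kappa=2/\sqrt\sigma$.

**Theorem 3.** Under the assumptions above, ATLAS-ADA with $\varepsilon=\frac2\Gamma\sqrt{\ln N/(1+G_T)}$ satisfies

$$
\mathbb E[\mathrm{Reg}_T]\le2(2\kappa^2B\Gamma^2)^{1/3}\,V_T^{1/3}(1+G_T)^{1/3}T^{1/3}+\big(\kappa+\sqrt{\ln N}\big)\Gamma\sqrt{1+G_T}.
$$

The proof is in Appendix D. The proof in [1] ends with the same two terms, up to constants, and its statement abbreviates them as $O(V_T^{1/3}G_T^{1/3}T^{1/3})$.

**Remark 2 (Learning rate).** In [1], $\varepsilon$ is tuned using the realized hint errors of all $T$ rounds. We use the deterministic quantity $G_T$, which keeps $p_t$ independent of $S_t$. Appendix F.3 obtains the same order with a learning rate computed from past observations alone.

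## 4 Conclusion

The guarantees of UOGD, ATLAS and ATLAS-ADA follow from standard one-step inequalities and one envelope potential. Label shift enters only through Lemma 1 and inequality (1). The proofs therefore also apply to other drifting convex risks with bounded unbiased value and gradient estimates, with $BV_T$ replaced by $\sum_t\sup_{\mathcal W}|R_{t+1}-R_t|$.

---

# Appendix

Appendix A discusses earlier work. Appendices B–E contain the complete proofs of Theorems 1–3. Appendix F justifies Remarks 1 and 2 and is not needed for the theorems.

## A Related Work and Discussion

### A.1 Earlier Proofs

The proof in [1], which draws on [3, 9], treats non-stationarity in four steps:

1. Partition the horizon and choose a comparator for each block.
2. Prove a regret bound against moving comparators in terms of their path length.
3. Bound the excess risk of each block's comparator by accumulating drift across the block.
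4. Round the block length. This leaves an extra term to absorb in their Theorems 1 and 2, and leads to two cases in their Theorem 3.

Recent analyses still use a piecewise-constant reference sequence [10]. The shortest route we can assemble from the literature uses the interval-to-dynamic reduction of [3, 11], applying the fixed-comparator bound on each block. It avoids step 2, but keeps the partition, the within-block estimate and the integer block length. Lemma 2 replaces all four steps by one comparison between consecutive rounds.

Other work takes different directions. Baby et al. [12] obtain the same rate, up to logarithmic factors, for a different algorithm by invoking the guarantee of an online regression oracle. Chen et al. [13] develop optimistic mirror descent further, with online label shift as an application. Wang et al. [14] convert interval regret algorithms into new algorithms with path-length guarantees.

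### A.2 Origins of the Ingredients

Davis and Drusvyatskiy [5] use the Moreau envelope as a potential for stochastic subgradient methods. The closest use in online learning that we know is by Cai et al. [6], who telescope the envelope of a fixed function to bound proximal regret.

The last-iterate analyses of [15, 16] use the envelope of a fixed objective, with a parameter that decreases at every step. Our passage from $1+\lambda$ to $\lambda$ in Appendix B.2 plays the same role. We then restore the parameter at a cost of $A/(1+\lambda)$, which lets the argument continue indefinitely under drift.

Kamijima et al. [17] use a potential made of a weighted function gap and a squared distance for drifting smooth objectives with exact gradients. They unroll it against a fixed comparator over a window of integer length.

The geometric step size pool and the nonuniform initial weights appear in [18]. Inequality (6) is the optimistic gradient inequality of [19, 20], in the implicit form used in [1]. Lemma 4 is the exponential weights bound [8, 21] with hints [20]. We include their proofs for completeness.

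## B Omitted Proofs for Section 3.1

### B.1 Proof of Lemma 1

By Assumption 1, $\mathbb E\hat\nu_t=C\mu_t$, so $\mathbb E[C^{-1}\hat\nu_t]=\mu_t$. Both identities follow by linearity. Since $\hat\nu_t$ is a probability vector,

$$
\|C^{-1}\hat\nu_t\|_1\le\sqrt K\,\|C^{-1}\hat\nu_t\|\le\sqrt K/\sigma .
$$

Together with $|R^k|\le B$ and $\|\nabla R^k\|\le G$, this gives both bounds. ∎

### B.2 Proof of Lemma 2

Put $r_{T+1}=r_T$ and $d_T=0$, and define

$$
m_t=\inf_{u\in\mathcal W}\{\Phi_t(u)+(1+\lambda)r_t(u)\}.
$$

Then $m_t\ge0$, and evaluating at a zero of $r_t$ shows that $m_t\le A$. For every $u$, we use in turn (2), the drift bound and $\Phi_{t+1}\ge0$:

$$
\begin{aligned}
\Phi_t(u)+(1+\lambda)r_t(u)
&\ge a_t+\Phi_{t+1}(u)+\lambda r_t(u)\\
&\ge a_t+\Phi_{t+1}(u)+\lambda r_{t+1}(u)-\lambda d_t\\
&\ge a_t+\tfrac{\lambda}{1+\lambda}\,m_{t+1}-\lambda d_t .
\end{aligned}
$$

Taking the infimum over $u$ and using $m_{t+1}\le A$ gives

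$$
a_t\le m_t-m_{t+1}+\frac A{1+\lambda}+\lambda d_t .
$$

Sum over $t$ and use $m_1-m_{T+1}\le A$. ∎

## C Omitted Proofs for Section 3.2

### C.1 Proof of Theorem 1

Fix $u\in\mathcal W$. Since the projection is nonexpansive,

$$
\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\eta\langle\nabla\hat R_t(w_t),w_t-u\rangle+\eta^2L^2 .
$$

The model $w_t$ is independent of $S_t$. By Lemma 1 and the convexity of $R_t$,

$$
\mathbb E\langle\nabla\hat R_t(w_t),w_t-u\rangle=\mathbb E\langle\nabla R_t(w_t),w_t-u\rangle\ge\mathbb E\,r_t(w_t)-r_t(u). \tag{3}
$$

Thus (2) holds with

$$
a_t=\mathbb E\,r_t(w_t)-\frac{\eta L^2}2,\qquad\Phi_t(u)=\frac{\mathbb E\|w_t-u\|^2}{2\eta},\qquad A=\frac{\Gamma^2}{2\eta}.
$$

Put $Q=L^2T$. By Lemma 2 and (1), for every $\lambda\ge0$,

$$
\mathbb E\sum_{t=1}^Tr_t(w_t)\le U_Q(\eta,\lambda):=\frac{\Gamma^2}{2\eta}\Big(1+\frac T{1+\lambda}\Big)+\frac{\eta Q}2+2\lambda BV_T . \tag{4}
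$$

The theorem follows because $\inf_{\lambda>0}\big\{\frac{\Gamma^2T}{2\eta\lambda}+2\lambda BV_T\big\}=2\Gamma\sqrt{BV_TT/\eta}$. ∎

### C.2 Proof of Theorem 2

Put $z_{t,j}=\hat R_t(w_{t,j})$. The weights $p_t$ and the models $w_{t,j}$ are jointly independent of $S_t$. Hence Lemma 1 and the convexity of $R_t$ give

$$
\mathbb E R_t(w_t)\le\mathbb E\langle p_t,z_t\rangle,\qquad\mathbb E R_t(w_{t,i})=\mathbb E z_{t,i}.
$$

The Hedge bound (Lemma 4, with uniform initial weights) now gives, for every $i$,

$$
\mathbb E[\mathrm{Reg}_T]\le\mathbb E\sum_{t=1}^Tr_t(w_{t,i})+\frac{\ln N}\varepsilon+\frac\varepsilon8\sum_{t=1}^T\mathbb E\,c_t^2 . \tag{5}
$$

Here $c_t=\max_jz_{t,j}-\min_jz_{t,j}\le2M$. The last two terms therefore total at most $\frac32M\sqrt{(\ln N+2)T}$.

By (4), the first term is at most $U_Q(\eta_i,\lambda)$ with $Q=L^2T$. The pool satisfies $\eta_1=\Gamma/(2\sqrt Q)$ and $2\eta_N\ge\Gamma\sqrt{(1+2T)/Q}$. So Lemma 3 below applies with $\kappa=2$, and bounds the infimum over $i$ and $\lambda$ by

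$$
2\Gamma L\sqrt T+4(B\Gamma^2L^2V_TT^2)^{1/3}.
$$

Adding the two contributions proves the theorem. ∎

### C.3 Useful Lemma

**Lemma 3.** Let $Q>0$, $\kappa\ge2$ and $\eta_i=2^{i-1}\eta_1$. If $\eta_1\le\Gamma/\sqrt Q$ and $\kappa\eta_N\ge\Gamma\sqrt{(1+T)/Q}$, then

$$
\inf_{\lambda>0}\min_{i\le N}U_Q(\eta_i,\lambda)\le\kappa\Gamma\sqrt Q+2\big(2\kappa^2B\Gamma^2V_TQT\big)^{1/3}.
$$

*Proof.* Fix $\lambda>0$ and put $\eta_*=\Gamma\sqrt{(1+T/(1+\lambda))/Q}$. This lies in $[\eta_1,\kappa\eta_N]$, so the largest $\eta_i\le\eta_*$ satisfies $\eta_i\ge\eta_*/\kappa$. For this $i$,

$$
U_Q(\eta_i,\lambda)-2\lambda BV_T=\frac{Q\eta_*^2}{2\eta_i}+\frac{Q\eta_i}2\le\kappa Q\eta_*\le\kappa\Gamma\sqrt Q+\kappa\Gamma\sqrt{QT/\lambda}.
$$

Take $\lambda=\big(\kappa\Gamma\sqrt{QT}/(2BV_T)\big)^{2/3}$, or let $\lambda\to\infty$ if $V_T=0$. ∎

## D Omitted Proofs for Section 3.3

*Proof of Theorem 3.* We repeat the argument of Appendix C with $Q=1+G_T$.

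**Analysis for base-regret.** Fix $i$ and $t$. Write $\eta=\eta_i$, $w=w_{t,i}$, $\hat w=\hat w_{t,i}$, $v=\hat w_{t+1,i}$ and $g=\nabla\hat R_t(w)$. The optimality conditions of the two updates give, for some (sub)gradient $g'$ of $H_t$ at $w$ and every $u\in\mathcal W$,

$$
\eta\langle g',w-v\rangle\le\langle\hat w-w,w-v\rangle,\qquad\eta\langle g,v-u\rangle\le\langle\hat w-v,v-u\rangle .
$$

The two right-hand sides sum to $\frac12\big(\|\hat w-u\|^2-\|v-u\|^2-\|\hat w-w\|^2-\|w-v\|^2\big)$. Also,

$$
\eta\langle g-g',w-v\rangle\le\tfrac12\eta^2\delta_t^2+\tfrac12\|w-v\|^2 .
$$

Adding the three inequalities and dividing by $\eta$ yields

$$
\langle g,w-u\rangle\le\frac{\|\hat w-u\|^2-\|v-u\|^2}{2\eta}+\frac{\eta\delta_t^2}2 . \tag{6}
$$

Since $w_{t,i}$ is independent of $S_t$, inequality (3) applies to it. Thus (2) holds with

$$
a_t=\mathbb E\,r_t(w_{t,i})-\frac{\eta_i}2\mathbb E\,\delta_t^2,\qquad\Phi_t(u)=\frac{\mathbb E\|\hat w_{t,i}-u\|^2}{2\eta_i},\qquad A=\frac{\Gamma^2}{2\eta_i}.
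$$

Lemma 2 and (1) give $\mathbb E\sum_tr_t(w_{t,i})\le U_Q(\eta_i,\lambda)$ for every $\lambda\ge0$.

**Analysis for meta-regret.** Apply Lemma 4 with $h_{t,j}=H_t(w_{t,j})$. This gives (5), where $c_t$ is now the range of $\hat R_t-H_t$ over the $N$ base models. Integrating $\nabla\hat R_t-\nabla H_t$ along the segment between two base models shows that $c_t\le\Gamma\delta_t$. (This also holds for subgradients: the integral formula is valid for each of the convex functions $R^k$ and $H_t$, and hence for their linear combinations.) The last two terms of (5) are therefore at most

$$
\frac{\ln N}\varepsilon+\frac{\varepsilon\Gamma^2Q}8\le\Gamma\sqrt{Q\ln N}.
$$

**Overall dynamic regret bound.** We have $1\le Q\le1+4L^2T$, so $\eta_1\le\Gamma/\sqrt Q$. The first pool size gives $\eta_N\ge\Gamma\sqrt{1+2T}$. The second gives $\eta_N\ge2\Gamma\sqrt{3\sigma T}$, because $C^\top\mathbf 1=\mathbf 1$ implies $\sigma\le1$. For both, $\kappa\ge2$ and $\kappa\eta_N\ge\Gamma\sqrt{1+T}\ge\Gamma\sqrt{(1+T)/Q}$. Lemma 3 completes the proof. ∎

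## E Technical Lemma

We use Hoeffding's lemma [21, Lemma A.1]: if a random variable $X$ takes values in an interval of length $c$, then $\mathbb Ee^{sX}\le\exp(s\,\mathbb EX+s^2c^2/8)$ for all real $s$.

**Lemma 4 (Hedge with hints).** Let $\pi$ be a positive probability vector, let $\varepsilon>0$, and let $z_t,h_t\in\mathbb R^N$. Put $p_{t,j}\propto\pi_j\exp\big(-\varepsilon[\sum_{s<t}z_{s,j}+h_{t,j}]\big)$. Let $c_t$ be the largest entry of $z_t-h_t$ minus the smallest. Then, for every $i$,

$$
\sum_{t=1}^T\big(\langle p_t,z_t\rangle-z_{t,i}\big)\le\frac{\ln(1/\pi_i)}\varepsilon+\frac\varepsilon8\sum_{t=1}^Tc_t^2 .
$$

*Proof.* Let $F_t(\varepsilon)=-\frac1\varepsilon\ln\sum_j\pi_j\exp(-\varepsilon\sum_{s\le t}z_{s,j})$. By the definition of $p_t$,

$$
F_t(\varepsilon)-F_{t-1}(\varepsilon)=-\frac1\varepsilon\ln\frac{\sum_jp_{t,j}e^{-\varepsilon(z_{t,j}-h_{t,j})}}{\sum_jp_{t,j}e^{\varepsilon h_{t,j}}}\ge\langle p_t,z_t\rangle-\frac{\varepsilon c_t^2}8 . \tag{7}
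$$

The inequality uses Hoeffding's lemma in the numerator and Jensen's inequality in the denominator. Sum over $t$, and use $F_0(\varepsilon)=0$ and $F_T(\varepsilon)\le\sum_tz_{t,i}+\ln(1/\pi_i)/\varepsilon$. ∎

## F Omitted Details for Remarks 1 and 2

### F.1 Uniform Initial Weights Require the Factor $\sqrt{\ln N}$

Take $K=2$ with $x=y$ and a perfect classifier $f_0$, so that $\sigma=1$. Let $\mu_t=(1,0)$ for all $t\ge1$. Then $V_T=0$ and $\hat R_t=R_t=R^1$. Let $\mathcal W$ be the unit ball of $\mathbb R^N$, with standard basis $e_1,\dots,e_N$. Put $n=\lfloor\sqrt N\rfloor$ and $b_i=2^{(n-i)/2}$, and take the class losses

$$
R^1(w)=\sum_{i>n}b_i|\langle e_i,w\rangle|,\qquad R^2(w)=\langle e_1,w\rangle .
$$

Use the subgradient $0$ for $|\cdot|$ at $0$. Since $\sum_{i>n}b_i^2<1$, we have $B=G=1$ and $\Gamma=2$ for every $T$. The step sizes are $\eta_i=2^{i-1}/\sqrt{2T}\le\sqrt6$.

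Start the learners $i\le n$ at $0$, where they stay with risk $0$. Start each learner $i>n$ at $\frac12\eta_ib_ie_i$, which lies in $\mathcal W$ because $b_i\le1/\sqrt2$. It alternates between this point and its negative, always with risk $\gamma:=\eta_ib_i^2/2=\eta_n/2$.

These learners occupy different coordinates, so $r_t(w_t)=\gamma\sum_{i>n}p_{t,i}$. This is at least $\gamma/2$ whenever $(N-n)e^{-\varepsilon\gamma(t-1)}\ge n$. Consequently,

$$
\mathrm{Reg}_T\ge\frac12\min\Big\{\gamma T,\ \frac1\varepsilon\ln\frac{N-n}n\Big\}.
$$

Here $\gamma T=2^{n-2}\sqrt{T/2}$, $(N-n)/n\ge\sqrt N-1$ and $\varepsilon=\Theta(\sqrt{\ln N/T})$. The regret is therefore $\Omega(\sqrt{T\ln N})$ as $T\to\infty$. ∎

### F.2 Nonuniform Initial Weights Remove It

Run ATLAS with $\varepsilon=1/(M\sqrt T)$ and initial weights $\pi_i\propto1/(i(i+1))$, as in [18]. Then $\pi_i\ge1/(i(i+1))$. By Lemma 4, the last two terms of (5) are replaced by at most

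$$
M\sqrt T\big(\ln(i(i+1))+\tfrac12\big)\le2^iM\sqrt T .
$$

The index chosen in the proof of Lemma 3 satisfies $2^i\le2\eta_*/\eta_1\le4(1+\sqrt{T/\lambda})$. With $c=2\Gamma L+4M$, we obtain

$$
\mathbb E[\mathrm{Reg}_T]\le\inf_{\lambda>0}\Big\{c\sqrt T+\frac{cT}{\sqrt\lambda}+2\lambda BV_T\Big\}\le c\sqrt T+2(2Bc^2)^{1/3}V_T^{1/3}T^{2/3}.
$$

This bound has no logarithmic factor. ∎

### F.3 A Learning Rate Computed from the Past

We use the monotonicity argument of [22]. In ATLAS-ADA, compute $p_t$ with

$$
\varepsilon_t=2\sqrt{\frac{\ln N}{P_{t-1}}},\qquad P_t=4\Gamma^2L^2+\sum_{s\le t}c_s^2 ,
$$

where $c_s$ is the observed range defined in Appendix D. The weights $p_t$ remain independent of $S_t$.

Inequality (7) concerns a single round, so it holds with $\varepsilon=\varepsilon_t$. By the power mean inequality, $F_t(\varepsilon)$ is nonincreasing in $\varepsilon$. Since $\varepsilon_{t+1}\le\varepsilon_t$, we have $F_t(\varepsilon_t)\le F_t(\varepsilon_{t+1})$, and summing (7) gives

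$$
\sum_{t=1}^T\big(\langle p_t,z_t\rangle-z_{t,i}\big)\le\frac{\ln N}{\varepsilon_T}+\frac18\sum_{t=1}^T\varepsilon_tc_t^2 .
$$

Write $q_t=\sum_{s\le t}c_s^2$. Since $c_t\le2\Gamma L$, we have $P_{t-1}\ge q_t$, and hence $c_t^2/\sqrt{P_{t-1}}\le2(\sqrt{q_t}-\sqrt{q_{t-1}})$. Each of the two terms on the right is therefore at most $\frac12\sqrt{P_T\ln N}$.

By Jensen's inequality and $c_t\le\Gamma\delta_t$, their expected sum is at most $\Gamma\sqrt{(4L^2+G_T)\ln N}$. Theorem 3 thus holds with this quantity in place of $\Gamma\sqrt{(1+G_T)\ln N}$, for an algorithm that knows neither $V_T$ nor $G_T$. ∎
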